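\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage{algorithm,algorithmic}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\numberwithin{equation}{section}
\newcommand{\cB}{\mathcal B}\newcommand{\cC}{\mathcal C}\newcommand{\cD}{\mathcal D}
\newcommand{\cR}{\mathcal R}\newcommand{\cS}{\mathcal S}\newcommand{\cT}{\mathcal T}
\newcommand{\cU}{\mathcal U}\newcommand{\cY}{\mathcal Y}
\newcommand{\E}{\mathbb E}\newcommand{\Prob}{\mathbb P}\newcommand{\tQ}{\widetilde Q}

\begin{document}
\title{Optimal regret exponents for slate bandits with\\ non-separable rewards and dependent slots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent A slate has $M$ slots with $K$ actions each, and its reward is a known bounded function $f$ of the observed slot-level rewards. Rhuggenaath, Akcay, Zhang and Kaymak obtained regret $\widetilde O(\sqrt K\,T^{2/3})$ for independent slots. They asked whether the exponent of $T$ can be lowered and whether dependent slots can be handled. We answer both questions for models of rank $r$. Rank one is independence, and rank $r$ includes all dependence caused by a hidden state with $r$ values. For every non-constant $f$ and every $r$, the minimax regret is $\min\{T,\sqrt{K^{\min\{r,d\}}\,T}\}$, where $d$ is the interaction order of $f$. This holds up to logarithms and factors that do not depend on $K$ or $T$. The function $f$ need not be monotone or continuous, and the slot-level distributions are arbitrary.

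\medskip\noindent\textbf{Keywords:} slate bandits, combinatorial bandits, dependent rewards, minimax regret.
\end{abstract}

\section{Introduction}

In a slate bandit problem an agent fills $M$ slots in each of $T$ rounds, with one of $K$ base actions per slot. Each slot returns a random reward, and a known function $f$ turns these rewards into the reward of the slate. For instance, a publisher sets a reserve price in each of $M$ auctions for one impression and earns the largest of the $M$ revenues. Such a function is non-separable, so the slots cannot be optimized one at a time. Treating the $K^M$ slates as unrelated arms gives regret of order $\sqrt{K^MT}$.

Rhuggenaath et al.\ \cite{source} showed that this exponential cost is avoidable when the slots are independent. For $K^M\le T$, their algorithm ETC-SLATE has regret at most $T^{2/3}(2+\sqrt{2K\log T})+1$. They left two problems open: to improve the dependence on $T$, and to obtain guarantees without independence. The second problem matters in their application, because all the auctions sell the same impression.

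We measure dependence by the \emph{rank} $r$ of the model and non-separability by the \emph{order} $d$ of $f$. Both are defined in Section~\ref{sec:formulation}. With $q=\min\{r,d\}$, our main result (Corollary~\ref{cor:minimax}) is that the minimax regret $\cR_T^*$ satisfies
\begin{equation}\label{eq:main}
c_f\min\bigl\{T,\sqrt{K^qT}\bigr\}\;\le\;\cR_T^*\;\le\;C\,r^{7/2}M^{3/2}\bigl(3M^{3/2}\bigr)^q\,\sqrt{K^qT}\,\log^4(rMKT).
\end{equation}
Here $C$ is an absolute constant and $c_f>0$ depends only on $f$. The contributions are as follows.
\begin{itemize}
\item We weaken the hypothesis of \cite{source} from independence to rank $r$, and we strengthen the conclusion from $T^{2/3}$ to $\sqrt T$. The bound does not involve support sizes, mixing weights, or any separation between hidden states.
\item The same algorithm has a problem-dependent bound proportional to $K^q/\Delta_{\min}$ and polylogarithmic in $T$. It does not need to know the smallest gap $\Delta_{\min}$.
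\item The exponents of $K$ and $T$ are optimal for \emph{every} non-constant $f$ and every rank. For some $f$, a factor $M^{r/2}$ is also necessary when $r$ is fixed.
\end{itemize}

Section~\ref{sec:literature} reviews earlier work and Section~\ref{sec:formulation} states the problem. Section~\ref{sec:analysis} contains the algorithm, the regret bounds and the lower bounds. Section~\ref{sec:conclusion} lists what remains open.

\section{Related Literature}\label{sec:literature}

Earlier results differ in what they assume about the reward function, about the slot-level distributions, and about the dependence between slots.

For independent slots, Chen et al.\ \cite{sdcb} obtain regret $O(M\sqrt{KT\log T})$ when $f$ is non-decreasing in each coordinate. Sharper bounds for monotone problems with independent inputs are given in \cite{hu,zhuo}. Harada, Kawase and Sumita \cite{harada} remove monotonicity and obtain regret $\widetilde O(\sqrt{ST})$. Their parameter $S$ sums, over the random variables, the smaller of the support size and a level-set complexity. For general $f$ and continuous rewards, $S$ can be infinite.

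For dependent slots, additive rewards remain easy \cite{kveton}. For the maximum, Simchowitz, Jamieson and Recht \cite{bestofk} show that unrestricted dependence can force an exhaustive search. Chen, Han and Wang \cite{han} study an adversarial problem with full-bandit feedback, in which the degree of a polynomial link function determines the exponent of the number of arms. They propose latent-variable models as a way to interpolate between the stochastic and adversarial cases.

The closest work on hidden states is that of Kwon et al.\ \cite{kwon} on reward-mixing MDPs, which builds on the moment matching of Chen and Moitra \cite{chenmoitra}. With $r$ hidden states and a long enough horizon, their sample complexity has exponent $2r-1$ in the number of state-action pairs (exponent $2$ when $r=2$). It also grows polynomially with the size of the reward support. Their lower bound has exponent $\Omega(\sqrt r)$. Our problem differs in two ways. A $\sqrt T$ regret bound requires that accurate estimates be obtained from near-optimal slates alone. Moreover, our distributions are arbitrary, so they cannot be learned in total variation.

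We use several known ideas: phased elimination \cite{evendar}, counting prediction errors as in the eluder dimension \cite{russo}, and barycentric spanners \cite{awerbuch}. Lemma~\ref{lem:uniform} is a version, for a data-dependent class, of the Rudelson--Vershynin estimate \cite{rv}, which rests on Maurey's empirical method. Proposition~\ref{prop:finite} uses empirical-likelihood weights \cite{owen} and the volume argument for universal portfolios \cite{cover,blumkalai}. Lemma~\ref{lem:expand} removes one component per coordinate, as in the inductions of \cite{chenmoitra,kwon}. The lower bounds combine a planted parity, as in \cite{bestofk}, with the change of measure of \cite{auer}.

\section{Problem formulation}\label{sec:formulation}
\subsection{Problem definition and notation}

Let $M,K\ge2$, write $[K]=\{1,\dots,K\}$, and let $\cB=[K]^M$ be the set of slates. In each round the agent selects $b\in\cB$ and observes a fresh draw $(Y_1(b_1),\dots,Y_M(b_M))$ from an unknown probability law $Q_b$ on $[0,1]^M$. It earns the value of $f$ at this vector. We call the family of probability laws $Q=(Q_b)_{b\in\cB}$ a \emph{model}.

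\begin{assumption}\label{ass:f}
The function $f:[0,1]^M\to[0,1]$ is known, Borel measurable and non-constant.
\end{assumption}

\begin{assumption}\label{ass:rank}
The model has rank at most $r$, where $r$ is known. That is, there are real numbers $w_1,\dots,w_r$ and probability laws $Q_{i,a,z}$ on $[0,1]$ such that
\begin{equation}\label{eq:rank}
Q_b=\sum_{z=1}^r w_z\bigotimes_{i=1}^M Q_{i,b_i,z}\qquad\text{for all }b\in\cB.
\end{equation}
\end{assumption}

The weights and the component laws are unknown. The case $r=1$ is the setting of \cite{source}. If all weights are non-negative we speak of a \emph{hidden-state model}: an unobserved state $z$ is drawn in each round, and the slots are independent given $z$. In general the weights may be negative and arbitrarily large, provided each $Q_b$ is a probability law. By \eqref{eq:rank}, the marginal of $Q_b$ on a set $A$ of slots depends only on $b_A=(b_i)_{i\in A}$.

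The \emph{order} $d\in[M]$ of $f$ is the least integer such that $f$ is a finite sum of bounded Borel functions of at most $d$ coordinates each. Additive functions have order $1$, the three test functions of \cite{source} have order $2$, and the maximum has order $M$. Throughout, $q=\min\{r,d\}$.

For a measure $P$ write $P(u)=\int u\,dP$ and $\|u\|_P=P(u^2)^{1/2}$. Let $\mu(b)=Q_b(f)$ and $\Delta(b)=\max_{b'}\mu(b')-\mu(b)$. Let $\Delta_{\min}$ be the smallest positive value of $\Delta(b)$, or $1$ if there is none. The regret $\cR_T$ is the expected sum of $\Delta(b)$ over the $T$ selected slates. The minimax regret $\cR_T^*$ is the infimum over algorithms of the supremum of $\cR_T$ over models of rank at most $r$.

Two hidden states already defeat the method of \cite{source}.

\begin{example}
Let $M=K=2$ and $f=\max$, and let $Z$ be a hidden fair bit. Put $Y_1(1)=Y_2(1)=Z$, $Y_1(2)=0.8$ and $Y_2(2)=1-Z$. Then $\mu(1,2)=1$, $\mu(2,1)=\mu(2,2)=0.9$ and $\mu(1,1)=0.5$. ETC-SLATE evaluates $(1,2)$ by combining observations from different rounds, so its estimate tends to $0.75$. With probability tending to one it commits to a slate with gap $0.1$, and its regret is linear in $T$.
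\end{example}

\subsection{Example application: header bidding with hidden user types}

In the application of \cite{source}, slot $i$ is a supply side platform, $b_i$ is its reserve price, $Y_i(b_i)$ is its revenue, and $f=\max$. Suppose that each impression belongs to one of $r$ user types, which the bidders recognize but the publisher does not see. If the auctions are independent given the type, Assumption~\ref{ass:rank} holds. With two types, \eqref{eq:main} gives regret $\widetilde O(M^{9/2}K\sqrt T)$ for arbitrary bid distributions, and the factor $K\sqrt T$ cannot be improved.

\section{Algorithms and Analysis}\label{sec:analysis}
\subsection{The RANK-SLATE algorithm}

The algorithm keeps a set of models that agree with the data and samples a slate whenever two of them disagree about its value. The next example shows how one slate can test a prediction about another.

\begin{example}
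Let $P$ be a candidate model of rank two, and fix the actions in slots $1$ and $2$. Let $c_1$ be the mean of slot $1$ in the first component of $P$, and let $c_2$ be the mean of slot $2$ in the second. Then $g(y)=(y_1-c_1)(y_2-c_2)$ has mean zero in both components. Hence $P$ predicts that $gh$ has mean zero for every bounded function $h$ of the other slots, whichever actions they use. Under the true model, the mean of $gh$ is an inner product in $\mathbb R^2$ of a vector determined by $g$ and a vector determined by $h$ and the other actions. With exact data, two suitable completions of the fixed pair would therefore test the prediction for all $K^{M-2}$ completions.
\end{example}

We need a notion of agreement that can be checked from samples and that controls such products $gh$. Let $\cY\subset[0,1]$ be finite. A \emph{slice} is a function on $[0,1]^M$ obtained from $f$ by freezing some coordinates, possibly none, at values in $\cY$. Let $\cU(\cY)$ be the convex hull of the slices, their negatives and the constants $\pm1$. Its members are bounded by $1$ in absolute value. Since a slice of a slice is a slice, it has the following closure property.
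\begin{itemize}
\item[(U)] If $u\in\cU(\cY)$ and the coordinates in a set $A$ are integrated out against a signed measure on $\cY^A$ of total variation at most $1$, the result lies in $\cU(\cY)$.
\end{itemize}
For probability laws $P,P'$ on $[0,1]^M$ define
\[
D_\cY(P,P')=\sup_{u\in\cU(\cY)}\bigl|\,\|u\|_P-\|u\|_{P'}\bigr|.
\]
This is a pseudometric that is at most $1$ and increases with $\cY$. For $g,h\in\cU(\cY)$ we have $gh=u_+^2-u_-^2$, where $u_\pm=(g\pm h)/2\in\cU(\cY)$. Taking $h=1$ gives
\begin{equation}\label{eq:linear}
|P(g)-P'(g)|\le4D_\cY(P,P').
\end{equation}
If $P(gh)=0$, then $\|u_+\|_P=\|u_-\|_P$, so $\|u_+\|_{P'}$ and $\|u_-\|_{P'}$ differ by at most $2D_\cY(P,P')$. Therefore
\begin{equation}\label{eq:product}
P(gh)=0\quad\Longrightarrow\quad|P'(gh)|\le2D_\cY(P,P')\bigl(\|g\|_{P'}+\|h\|_{P'}\bigr).
\end{equation}

A \emph{model on $\cY$} is a model of the form \eqref{eq:rank} whose component laws are all supported on $\cY$. Algorithm~\ref{alg} uses the parameters
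\[
L=\lceil\log_2(8rMKT)\rceil,\qquad\Gamma=33\,r^{5/2}L\,(3M)^q,\qquad n_k=4^k,\qquad\eta_k=60L^2\sqrt{rM^3/n_k}.
\]

\begin{algorithm}[ht]
\caption{RANK-SLATE (stopped after $T$ rounds)}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\cS_0=\cB$.
\FOR{phase $k=0,1,2,\dots$}
\STATE For each pair $(i,a)$ used by a slate in $\cS_k$, play one such slate $n_k$ times and record the rewards of slot $i$. Use separate rounds for different pairs.
\STATE Let $\cY$ consist of $0$ and the values just recorded. Let $\cC$ be the set of all models on $\cY$.
\WHILE{there are $b\in\cS_k$ and $P,P'\in\cC$ with $P_b(f)-P'_b(f)>2\Gamma\eta_k$}
\STATE \emph{Query} $b$: play it $n_k$ times, and let $\widehat Q_b$ be the empirical law of the observed vectors.
\STATE Set $\cC=\{P\in\cC:D_\cY(P_b,\widehat Q_b)\le\eta_k\}$.
\ENDWHILE
\STATE Pick $P\in\cC$ and set $\cS_{k+1}=\{b\in\cS_k:P_b(f)\ge\max_{b'\in\cS_k}P_{b'}(f)-6\Gamma\eta_k\}$. If $\cC$ is empty, set $\cS_{k+1}=\cS_k$.
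\ENDFOR
\end{algorithmic}
\end{algorithm}

Each step is a semialgebraic problem in finitely many values of $f$, so the choices can be made measurably. We do not claim that they can be made efficiently.

\subsection{Problem-dependent regret bounds}

The analysis has three parts. Lemma~\ref{lem:uniform} shows that empirical laws are close to their true laws in $D_\cY$. Proposition~\ref{prop:finite} shows that some model on $\cY$ is close to the true model. Proposition~\ref{prop:queries} bounds the number of queries.

\begin{lemma}\label{lem:uniform}
Let $n\le T$ and fix $\cY_0\subset[0,1]$ with $|\cY_0|\le MKT+1$. Let $\xi_1,\dots,\xi_n$ be i.i.d.\ with law $P$ on $[0,1]^M$, and let $\widehat P$ be their empirical law. Let $\cY(\xi)$ consist of $\cY_0$ and all coordinates of these points. With probability at least $1-2^{-3ML}$,
\[
D_{\cY(\xi)}(\widehat P,P)\le33L^2\sqrt{M/n}.
\]
\end{lemma}

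\begin{proof}
\underline{Symmetrization.} Let $\xi'$ be an independent copy of the sample, with empirical law $\widehat P'$. For a fixed $u$ with $|u|\le1$ and $P(u^2)>0$,
\[
\E\bigl(\|u\|_{\widehat P'}-\|u\|_P\bigr)^2\le\frac{\operatorname{Var}\widehat P'(u^2)}{P(u^2)}\le\frac1n.
\]
If $P(u^2)=0$ the left side vanishes. So the deviation is at most $2/\sqrt n$ with probability at least $1/2$. Apply this, given $\xi$, to a function that attains $D_{\cY(\xi)}(\widehat P,P)$. For every $s>0$ we get
\begin{equation}\label{eq:sym}
\Prob\{D_{\cY(\xi)}(\widehat P,P)>s+2/\sqrt n\}\le2\,\Prob\{D_{\cY(\xi,\xi')}(\widehat P,\widehat P')>s\}.
\end{equation}
The class $\cU=\cU(\cY(\xi,\xi'))$ is unchanged when $\xi_l$ and $\xi'_l$ are swapped. We may therefore fix the $2n$ points and swap the pairs according to independent fair signs $\varepsilon_l$. View functions as vectors in $\mathbb R^{2n}$ and put $S(v)=\sum_l\varepsilon_l(v(\xi_l)-v(\xi_l'))$. By Hoeffding's inequality \cite{hoeffding},
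\begin{equation}\label{eq:hoeff}
\Prob\{|S(v)|>x\|v\|_2\}\le2e^{-x^2/4}.
\end{equation}

\underline{Approximation.} We have $|\cY(\xi,\xi')|+1\le3MKT\le2^{L-1}$. Hence $\cU$ is the convex hull of at most $2^{ML}$ functions, which we call generators. Fix $u\in\cU$ and $j\in[L]$. Average $2\cdot4^jL$ generators drawn independently according to the convex weights of $u$. By Hoeffding's inequality, the average differs from $u$ by more than $2^{-j}$ at one of the $2n$ points with probability at most $4ne^{-L}<1$. So some such average $u_j$ is within $2^{-j}$ of $u$ at all these points.

Put $v_j=\max\{|u_j|-2^{-j},0\}$ and $v_0=0$. Then $|u|-2^{1-j}\le v_j\le|u|$ for $0\le j\le L$. Hence, at each of the $2n$ points,
\[
|v_j^2-v_{j-1}^2|\le2^{3-j}|u|,\qquad|u^2-v_L^2|\le2^{2-L}|u|.
\]

\underline{Chaining.} As $u$ varies, the vector $v_j^2-v_{j-1}^2$ takes at most $2^{2.5\cdot4^jML^2}\le e^{2\cdot4^jML^2}$ values. Apply \eqref{eq:hoeff} to each of them with $x=4\cdot2^jL\sqrt M$. The total failure probability is at most $\sum_{j\ge1}2e^{-2\cdot4^jML^2}\le4e^{-8ML^2}$. Outside this event, every $u\in\cU$ satisfies
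\[
|S(u^2)|\le L\cdot32L\sqrt M\,\|u\|_2+2^{2-L}\sqrt{2n}\,\|u\|_2\le(32L^2\sqrt M+1)\|u\|_2.
\]
For the swapped samples, $S(u^2)=n(\|u\|_{\widehat P}^2-\|u\|_{\widehat P'}^2)$ and $\|u\|_2\le\sqrt n(\|u\|_{\widehat P}+\|u\|_{\widehat P'})$. Thus $D_{\cY(\xi,\xi')}(\widehat P,\widehat P')\le(32L^2\sqrt M+1)/\sqrt n$. The lemma follows from \eqref{eq:sym}, because $8e^{-8ML^2}\le2^{-3ML}$.
\end{proof}

The true model may be continuous, and the agent cannot sample from its components. Nevertheless, it can be moved onto the recorded values without increasing its rank.

\begin{proposition}\label{prop:finite}
Fix $\cS\subseteq\cB$ and $n\le T$. For each pair $(i,a)$ used by $\cS$ draw $n$ samples of $Y_i(a)$, all independently. Let $\cY$ consist of $0$ and these samples. With probability at least $1-2^{-3L}$ there is a model $\tQ$ on $\cY$ such that
\[
D_\cY(\tQ_b,Q_b)\le34L^2\sqrt{rM^3/n}\qquad\text{for all }b\in\cS.
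\]
\end{proposition}

\begin{proof}
\underline{A positive linear map for each base action.} Fix a sampled pair $(i,a)$. Let $m$ be the law of $Y_i(a)$ and let $y_1,\dots,y_n$ be its samples. Let $V$ be the linear span of $Q_{i,a,1},\dots,Q_{i,a,r}$, and let $\cD$ be the set of probability laws in $V$. This set is compact and convex, has dimension at most $r-1$, and contains $m$.

For $\nu\in V$ let $p_\nu$ be the density with respect to $m$ of the absolutely continuous part of $\nu$. By choosing versions on a basis that contains $m$, we make $\nu\mapsto p_\nu(y)$ linear for every $y$, with $p_m=1$. For $m$-almost every $y$ we have $p_\nu(y)\ge0$ on a countable dense subset of $\cD$, and hence on all of $\cD$.

Let $\nu^*$ maximize $\Lambda(\nu)=\prod_lp_\nu(y_l)$ over $\cD$. Since $\Lambda(\nu^*)\ge\Lambda(m)=1$, the numbers $p_{\nu^*}(y_l)$ are almost surely positive. They are unique by strict concavity of the logarithm. Put $\omega_l=1/(np_{\nu^*}(y_l))$. First-order optimality of $\nu^*$ says that $\sum_l\omega_lp_\nu(y_l)\le1$ for all $\nu\in\cD$. Consequently the linear map
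\begin{equation}\label{eq:map}
\cT_{i,a}\nu=\sum_{l=1}^n\omega_lp_\nu(y_l)\,\delta_{y_l}+\Bigl(\nu([0,1])-\sum_{l=1}^n\omega_lp_\nu(y_l)\Bigr)\delta_0
\end{equation}
preserves total mass, and all its coefficients are non-negative when $\nu\in V$ is non-negative. For pairs that were not sampled put $\cT_{i,a}\nu=\nu([0,1])\delta_0$.

We also need a bound on $\Lambda(\nu^*)$. Each fixed $\nu\in\cD$ has $\E\Lambda(\nu)\le1$. The set $\frac n{n+1}\nu^*+\frac1{n+1}\cD$ occupies at least a fraction $(n+1)^{1-r}$ of the volume of $\cD$, and $\Lambda\ge\Lambda(\nu^*)/e$ on it. Averaging $\Lambda$ over $\cD$ therefore gives $\E\Lambda(\nu^*)\le e(n+1)^{r-1}\le2^{rL}$. By Markov's inequality, with probability at least $1-2^{-4L}$,
\begin{equation}\label{eq:lik}
\log\Lambda(\nu^*)\le5rL.
\end{equation}

\underline{The model $\tQ$.} In \eqref{eq:rank} keep the weights and replace each $Q_{i,a,z}$ by the probability law $\cT_{i,a}Q_{i,a,z}$. Fix $b\in\cB$ and let $Q^{(i)}$ be the result of making this replacement in the first $i$ slots only. Thus $Q^{(0)}=Q_b$ and $Q^{(M)}=\tQ_b$.

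Suppose that $Q^{(i-1)}$ is a probability law, and use the notation above for the pair $(i,b_i)$. The $i$-th marginal of $Q^{(i-1)}$ is $m$. For a Borel set $B$ of values of the other coordinates, the measure $\nu_B=Q^{(i-1)}(\cdot\times B)$ lies in $V$ and satisfies $0\le\nu_B\le m$. Hence $Q^{(i)}(\cdot\times B)=\cT_{i,b_i}\nu_B\ge0$, and $Q^{(i)}$ is a probability law too. By induction, $\tQ$ is a model on $\cY$.

\underline{The error of one replacement.} Now let $b\in\cS$. Condition on the samples of all pairs other than $(i,b_i)$. This fixes $Q^{(i-1)}$. Since $\nu_B\le m$, for $m$-almost every $y$ the measure $B\mapsto p_{\nu_B}(y)$ is the conditional law of the other coordinates given that coordinate $i$ equals $y$. Let $\kappa_l$ be the law $Q^{(i-1)}$ conditioned in this way on the value $y_l$. By \eqref{eq:map},
\[
Q^{(i)}=\sum_{l=0}^n\omega_l\kappa_l,
\]
where $\omega_0=1-\sum_{l\ge1}\omega_l\ge0$ and $\kappa_0$ is some probability law. We compare both $Q^{(i)}$ and $Q^{(i-1)}$ with $\bar\kappa=\frac1n\sum_{l\ge1}\kappa_l$.

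For $|u|\le1$, the numbers $\|u\|_{Q^{(i)}}$ and $\|u\|_{\bar\kappa}$ are the Euclidean norms of the vectors $(\sqrt{\omega_l}\,\|u\|_{\kappa_l})_{l\ge0}$ and $(\mathbf 1\{l\ge1\}\,n^{-1/2}\|u\|_{\kappa_l})_{l\ge0}$. The triangle inequality and the bound $p^{-1/2}\ge1-\frac12\log p$ give
\begin{equation}\label{eq:weights}
D_\cY(Q^{(i)},\bar\kappa)^2\le\omega_0+\sum_{l=1}^n\bigl(\sqrt{\omega_l}-n^{-1/2}\bigr)^2=2-\frac2n\sum_{l=1}^np_{\nu^*}(y_l)^{-1/2}\le\frac{\log\Lambda(\nu^*)}n.
\end{equation}

For the other comparison, draw $\xi_l\sim\kappa_l$ independently given $\bm y=(y_1,\dots,y_n)$. Without conditioning on $\bm y$, the $\xi_l$ are i.i.d.\ with law $Q^{(i-1)}$. Their empirical law satisfies $\E[\widehat P\mid\bm y]=\bar\kappa$. Apply Lemma~\ref{lem:uniform}, with $\cY_0$ consisting of $0$ and the samples of the other pairs, and let $\mathcal F$ be its failure event. The set $\cY$ is determined by $\bm y$ and is contained in $\cY(\xi)$. The function $x\mapsto(\sqrt x-c)^2$ is convex for $c\ge0$, so Jensen's inequality gives
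\begin{equation}\label{eq:jensen}
D_\cY(\bar\kappa,Q^{(i-1)})^2\le\E\bigl[D_{\cY(\xi)}(\widehat P,Q^{(i-1)})^2\bigm|\bm y\bigr]\le33^2L^4M/n+\Prob\{\mathcal F\mid\bm y\}.
\end{equation}
By Markov's inequality, the last term exceeds $1/n$ with probability at most $T2^{-3ML}$.

Outside the failure events, \eqref{eq:lik}--\eqref{eq:jensen} give
\[
D_\cY(Q^{(i)},Q^{(i-1)})\le\bigl(\sqrt{5rL}+33L^2\sqrt M+1\bigr)/\sqrt n\le34L^2\sqrt{rM/n}.
\]
Summing over $i$ proves the bound. The total failure probability, over all pairs, slates and slots, is at most $MK2^{-4L}+K^MMT2^{-3ML}\le2^{-3L}$.
\end{proof}

The next three statements are deterministic. For a set $A$ of slots, write a point as $(x,y)$, where $x$ holds the coordinates in $A$ and $y$ holds the others.

\begin{lemma}\label{lem:expand}
Let $P$ be a model on $\cY$ and let $b\in\cB$. Then $f=\sum_{A\subseteq[M],\,|A|\le q}2^{|A|}F_A$, where each $F_A$ lies in $\cU(\cY)$ and
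\begin{itemize}
\item[(i)] if $|A|<r$, then $F_A$ depends only on the coordinates in $A$;
\item[(ii)] if $|A|=r$, then $F_A(\cdot,y)$ has mean zero under $\bigotimes_{i\in A}P_{i,b_i,z}$ for every $y$ and every $z\in[r]$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $E_{i,z}$ integrate out coordinate $i$ against $P_{i,b_i,z}$. Operators that act on different coordinates commute. For $0\le j\le M$ and $z\in[r]$, telescoping gives
\[
I=\prod_{l>j}E_{l,z}+\sum_{i>j}(I-E_{i,z})\prod_{j<l<i}E_{l,z}.
\]
Apply this identity to $f$ with $(j,z)=(0,1)$. Keep the first term, and apply the identity with $(j,z)=(i_1,2)$ to the term with index $i=i_1$. Continue in this way through $z=r$. We obtain one term for each set $A=\{i_1<\dots<i_p\}$ with $p\le r$. With $i_0=0$, this term is
\[
\prod_{z=1}^p\Bigl((I-E_{i_z,z})\prod_{i_{z-1}<l<i_z}E_{l,z}\Bigr)f,
\]
to which $\prod_{l>i_p}E_{l,p+1}$ is also applied if $p<r$. Call it $2^pF_A$.

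By (U), the operators $E_{i,z}$ and $(I-E_{i,z})/2$ preserve $\cU(\cY)$, so $F_A\in\cU(\cY)$. If $p<r$, every coordinate outside $A$ has been integrated out, which proves (i). If $p=r$, then (ii) follows from $E_{i_z,z}(I-E_{i_z,z})=0$. Finally, if $p>d$, each summand in an order-$d$ representation of $f$ ignores some coordinate $i_z$ and is annihilated by $I-E_{i_z,z}$. So $F_A=0$ in that case.
\end{proof}

\begin{lemma}\label{lem:det}
Let $\tau>0$, $N\ge1$, and $\bm\alpha_t,\bm\beta_t\in[-1,1]^r$ for $t\in[N]$. Suppose that $|\langle\bm\alpha_t,\bm\beta_s\rangle|\le\tau$ for all $s<t$ and $|\langle\bm\alpha_t,\bm\beta_t\rangle|\ge2r\tau$ for all $t$. Then $N\le r\log_2(r/\tau)$.
\end{lemma}

\begin{proof}
The hypotheses force $\tau\le1/2$. We maintain a basis of $\mathbb R^r$, starting from $\tau$ times the standard basis. Before step $t$, each basis vector is an initial vector or some $\bm\beta_s$ with $s<t$. Its inner product with $\bm\alpha_t$ is therefore at most $\tau$ in absolute value. Hence some coefficient of $\bm\beta_t$ in this basis has absolute value at least $2$. Replace the corresponding basis vector by $\bm\beta_t$, which at least doubles the absolute determinant. The absolute determinant starts at $\tau^r$ and never exceeds $r^r$.
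\end{proof}

\begin{proposition}\label{prop:queries}
Let $\eta\ge2^{-L}$. Let $\tQ,P^1,\dots,P^N$ be models on $\cY$ and let $b^1,\dots,b^N$ be slates. Suppose that for every $t$,
\[
D_\cY(P^t_{b^s},\tQ_{b^s})\le2\eta\ \text{ for all }s<t,\qquad\text{and}\qquad|P^t_{b^t}(f)-\tQ_{b^t}(f)|>\Gamma\eta.
\]
Then $N\le3rL^2(MK)^q$.
\end{proposition}

\begin{proof}
\underline{Charging an index to a pattern.} A \emph{pattern} is a set of $q$ slots together with an action for each of them. There are at most $(MK)^q$ patterns. So for all but at most $(MK)^q$ indices $t$, every pattern in $b^t$ occurs in an earlier slate. Consider such a $t$, and apply Lemma~\ref{lem:expand} to $P^t$ and $b^t$. Since $\sum_{|A|\le q}2^{|A|}\le(3M)^q$, some $A$ satisfies
\[
|P^t_{b^t}(F_A)-\tQ_{b^t}(F_A)|>33r^{5/2}L\eta.
\]
If $|A|<r$, then by (i) we could replace $b^t$ by an earlier slate that agrees with it on $A$. By \eqref{eq:linear} the left side would then be at most $8\eta$, a contradiction. This completes the proof when $q<r$.

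Otherwise $|A|=r=q$, and (ii) gives $P^t_{b^t}(F_A)=0$. We write $F^t=F_A$ and charge $t$ to the pattern $(A,b^t_A)$. Thus
\begin{equation}\label{eq:charged}
|\tQ_{b^t}(F^t)|>33r^{5/2}L\eta.
\end{equation}
It remains to show that at most $2rL^2$ indices are charged to any one pattern $(A,b_A)$. From now on we consider only indices charged to this pattern.

\underline{A common factorization.} The probability laws on $\cY^A$ that lie in the span of the $r$ laws $\bigotimes_{i\in A}\tQ_{i,b_i,z}$ form a compact set. Choose from this set a basis of the span with the largest absolute determinant. By Cramer's rule, every member of the set has coefficients in $[-1,1]$ in this basis. Repeating elements if necessary, list the basis as $\rho_1,\dots,\rho_r$, and put $\rho=\frac1r\sum_j\rho_j$. These laws do not depend on $t$.

Let $m^t$ be the law of $y$ under $\tQ_{b^t}$. The conditional law of $x$ given $y$ belongs to the compact set above. Hence
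\begin{equation}\label{eq:factor}
\tQ_{b^t}(x,y)=m^t(y)\sum_{j=1}^r\rho_j(x)\psi^t_j(y),\qquad|\psi_j^t|\le1.
\end{equation}
In particular $\tQ_{b^t}\le r\,\rho\otimes m^t$. For every function $g$ of $x$ we therefore have
\begin{equation}\label{eq:norms}
|\rho_j(g)|\le\sqrt r\,\|g\|_\rho,\qquad\|g\|_{\tQ_{b^t}}\le\sqrt r\,\|g\|_\rho.
\end{equation}

\underline{Extracting a product test.} View a function $G(x,y)$ as the operator $v\mapsto\sum_yG(\cdot,y)v(y)m^t(y)$ from $L_2(m^t)$ to $L_2(\rho)$. By \eqref{eq:factor} and \eqref{eq:norms},
\[
|\tQ_{b^t}(G)|=\Bigl|\sum_j\rho_j(G\psi^t_j)\Bigr|\le r^{3/2}\|G\|_{\rm op}.
\]
The singular values of $F^t$ are at most $1$. Split its singular value decomposition into $L$ blocks with singular values in $(\sigma,2\sigma]$, for $\sigma=2^{-1},\dots,2^{-L}$, and a remainder of norm at most $2^{-L}\le\eta$. The remainder contributes at most $r^{3/2}\eta$ to \eqref{eq:charged}. So some block $G=\sum_l\lambda_lu_l(x)v_l(y)$, with scale $\sigma=\sigma_t$, satisfies $|\tQ_{b^t}(G)|\ge32r^{5/2}\eta$.

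By \eqref{eq:factor}, the matrix $H_{ll'}=\tQ_{b^t}(u_lv_{l'})$ has rank at most $r$. Hence
\[
|\tQ_{b^t}(G)|=|\operatorname{tr}(\operatorname{diag}(\lambda)H)|\le2\sigma r\|H\|_{\rm op}.
\]
It follows that there are unit vectors $u^t\in\operatorname{span}\{u_l\}\subseteq L_2(\rho)$ and $v^t\in\operatorname{span}\{v_l\}\subseteq L_2(m^t)$ with
\begin{equation}\label{eq:diag}
|\tQ_{b^t}(u^tv^t)|\ge16r^{3/2}\eta/\sigma.
\end{equation}
All $\lambda_l$ in the block exceed $\sigma$. So $\sigma u^t=F^tv'$ and $\sigma v^t=(F^t)^*u'$ for some $v',u'$ of norm at most $1$. Define, for all arguments,
\[
g^t(x)=\sum_yF^t(x,y)v'(y)m^t(y),\qquad h^t(y)=\sum_xF^t(x,y)u'(x)\rho(x).
\]
The signed measures $v'm^t$ and $u'\rho$ have total variation at most $1$, so $g^t,h^t\in\cU(\cY)$ by (U). Also, $g^t=\sigma u^t$ on the support of $\rho$, and $h^t=\sigma v^t$ on the support of $m^t$. By Lemma~\ref{lem:expand}(ii), $g^t$ has mean zero under $\bigotimes_{i\in A}P^t_{i,b_i,z}$ for every $z$.

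\underline{Counting.} Let $s<t$ be indices with $\sigma_s=\sigma_t=\sigma$. The slate $b^s$ also contains the pattern $(A,b_A)$. Therefore $g^th^s$ has mean zero in every component of $P^t_{b^s}$, and $P^t_{b^s}(g^th^s)=0$. By \eqref{eq:product} and \eqref{eq:norms},
\begin{equation}\label{eq:off}
|\tQ_{b^s}(u^tv^s)|=\sigma^{-2}|\tQ_{b^s}(g^th^s)|\le\sigma^{-2}\cdot4\eta(\sqrt r\,\sigma+\sigma)\le8\sqrt r\,\eta/\sigma.
\end{equation}
Put $\bm\alpha_t=(\rho_j(u^t)/\sqrt r)_j$ and $\bm\beta_t=(m^t(\psi_j^tv^t))_j$. Both lie in $[-1,1]^r$, and \eqref{eq:factor} gives $\langle\bm\alpha_t,\bm\beta_s\rangle=\tQ_{b^s}(u^tv^s)/\sqrt r$ for $s\le t$. By \eqref{eq:diag} and \eqref{eq:off}, Lemma~\ref{lem:det} applies with $\tau=8\eta/\sigma\ge2^{-L}$. So at most $r\log_2(r2^L)\le2rL$ indices have scale $\sigma$. There are $L$ scales, which gives $2rL^2$ indices per pattern. Altogether $N\le(1+2rL^2)(MK)^q$.
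\end{proof}

We now combine these results. Put
\[
J=24\Gamma\eta_0,\qquad W=4rL^2(MK)^q,\qquad\Phi=r^7M^3(9M^3)^qL^8.
\]
Then $WJ^2$ is an absolute constant times $\Phi K^q$. Below, $C$ denotes an absolute constant.

\begin{proposition}\label{prop:phases}
With probability at least $1-1/T$, every phase $k$ of Algorithm~\ref{alg} lasts at most $W4^k$ rounds and plays only slates with $\Delta(b)\le J2^{-k}$.
\end{proposition}

\begin{proof}
Consider a phase with $n_k\le T$, condition on the earlier phases, and imagine that it is run to completion. No slate is queried twice in the phase: after $b$ is queried, \eqref{eq:linear} shows that any two members of $\cC$ differ by at most $8\eta_k$ in their value for $b$. We may thus draw the sample defining $\widehat Q_b$ in advance for every $b$, independently of $\cY$.

Apply Proposition~\ref{prop:finite} with $\cS=\cS_k$. Apply Lemma~\ref{lem:uniform} with $\cY_0=\cY$ to each slate. With probability at least $1-2\cdot2^{-3L}$ there is a model $\tQ$ on $\cY$ such that
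\begin{equation}\label{eq:good}
D_\cY(\tQ_b,Q_b)+D_\cY(Q_b,\widehat Q_b)\le\eta_k\qquad\text{for all }b\in\cS_k.
\end{equation}
At most $L$ phases have $n_k\le T$, and $2L2^{-3L}\le1/T$. Assume from now on that \eqref{eq:good} holds in all of them.

\underline{Length of a phase.} By \eqref{eq:good}, $\tQ$ is never removed from $\cC$. At each query, one of the two disagreeing models differs from $\tQ$ by more than $\Gamma\eta_k$ in its value for the queried slate. This model is within $2\eta_k$ of $\tQ$ in $D_\cY$ at all slates queried earlier in the phase. Since $\eta_k\ge2^{-L}$, Proposition~\ref{prop:queries} bounds the number of queries by $3rL^2(MK)^q$. Line~3 takes at most $MKn_k$ rounds, so the phase lasts at most $W4^k$ rounds. If $n_k>T$, this bound is trivial.

\underline{Gaps.} When the while loop ends, every $P\in\cC$ and $b\in\cS_k$ satisfy
\[
|P_b(f)-\mu(b)|\le2\Gamma\eta_k+|\tQ_b(f)-Q_b(f)|\le2\Gamma\eta_k+4\eta_k\le3\Gamma\eta_k.
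\]
By induction, no optimal slate is eliminated. Every $b\in\cS_{k+1}$ then has $\Delta(b)\le12\Gamma\eta_k=J2^{-(k+1)}$. In phase $0$ the claim holds because $J\ge1$.
\end{proof}

\begin{proposition}\label{prop:dependent}
Under Assumptions~\ref{ass:f} and~\ref{ass:rank}, Algorithm~\ref{alg} satisfies $\cR_T\le C\,\Phi K^q/\Delta_{\min}$.
\end{proposition}

\begin{proof}
Let $\gamma>0$. On the event of Proposition~\ref{prop:phases}, the phases with $J2^{-k}\ge\gamma$ contribute at most
\begin{equation}\label{eq:sum}
\sum_{k:\,2^k\le J/\gamma}WJ2^k\le2WJ^2/\gamma.
\end{equation}
For $\gamma=\Delta_{\min}$, the other phases play only optimal slates. The complementary event contributes at most $1$.
\end{proof}

For $r=1$, the bound of \cite{source} is proportional to $K/\Delta_{\min}^2$ and requires the gap, or a lower bound on it, as an input. Proposition~\ref{prop:dependent} improves on both points, at the cost of higher powers of $M$ and $\log T$.

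\subsection{Problem-independent regret bounds}

\begin{proposition}\label{prop:independent}
Under Assumptions~\ref{ass:f} and~\ref{ass:rank}, Algorithm~\ref{alg} satisfies
\[
\cR_T\le C\sqrt{\Phi K^qT}=C\,r^{7/2}M^{3/2}\bigl(3M^{3/2}\bigr)^qL^4\sqrt{K^qT}.
\]
\end{proposition}

\begin{proof}
On the event of Proposition~\ref{prop:phases}, the phases with $J2^{-k}<\gamma$ contribute at most $\gamma T$. Together with \eqref{eq:sum}, this gives $\cR_T\le2WJ^2/\gamma+\gamma T+1$. Take $\gamma=J\sqrt{2W/T}$.
\end{proof}

For $r=1$ and $K^M\le T$ we have $M\le\log_2T$. In that regime the bound is $\widetilde O(\sqrt{KT})$, compared with $\widetilde O(\sqrt K\,T^{2/3})$ in \cite{source}.

\subsection{Lower bounds}

\begin{proposition}\label{prop:lower}
For every $f$ satisfying Assumption~\ref{ass:f} there is $c_f>0$ with the following property. For all $r$, $K$ and $T$, every algorithm has $\cR_T\ge c_f\min\{T,\sqrt{K^qT}\}$ on some model of rank at most $q$. This model is also a hidden-state model with $2^{q-1}$ states.
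\end{proposition}

\begin{proof}
\underline{A non-zero interaction.} Let $E_i$ freeze coordinate $i$ at $0$. Then
\[
f=\sum_{A\subseteq[M]}\ \prod_{i\in A}(I-E_i)\prod_{i\notin A}E_i\,f,
\]
and the term for $A$ depends only on the coordinates in $A$. Since $d\ge q$, some term with $|A|\ge q$ is non-zero at some point. Its value there is an alternating sum of $f$ over the corners of an $|A|$-dimensional box. So the alternating sum over some $q$-dimensional face of the box is non-zero.

Relabel the slots so that slots $1,\dots,q$ vary on this face. Encode the two values of slot $i$ by a sign $s_i$, choosing the encoding so that $\theta=2^{-q}\sum_sf(s)\prod_is_i$ is positive. Let the other slots always return their value on the face.

\underline{The models.} Put $N=K^q$ and $\epsilon=\frac14\min\{1,\sqrt{N/T}\}$. In the model $Q^0$ the sign vector is uniform for every slate. For $a\in[K]^q$, the model $Q^a$ differs from $Q^0$ only on slates with $(b_1,\dots,b_q)=a$. On these slates the sign vector $s$ has probability $2^{-q}(1+\epsilon\prod_is_i)$. All other slates therefore have gap $\theta\epsilon$.

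To see that $Q^a$ has rank at most $q$, choose distinct $t_1,\dots,t_q\in[-1,1]$ with $\prod_z(-t_z)=-\epsilon$. For example, take $|t_z|=\epsilon^{2z/(q(q+1))}$ and suitable signs. Lagrange interpolation gives weights with $\sum_zw_zp(t_z)=p(0)$ for every polynomial $p$ of degree less than $q$. Apply this to the monomials and to $t^q-\prod_z(t-t_z)$. We get
\[
\sum_zw_z=1,\qquad\sum_zw_zt_z^j=0\quad(0<j<q),\qquad\sum_zw_zt_z^q=\epsilon.
\]
In component $z$, give $s_i$ mean $t_z$ if $b_i=a_i$, and mean $0$ otherwise. Every product $\prod_{i\in A}s_i$ then has the same expectation under \eqref{eq:rank} as under $Q^a_b$. These expectations determine the measure.

For the hidden-state representation, let the state be uniform on $\{\zeta\in\{\pm1\}^q:\prod_i\zeta_i=1\}$. Give $s_i$ mean $\zeta_i\epsilon^{1/q}$ if $b_i=a_i$, and mean $0$ otherwise. The expectations of all products again agree with $Q^a_b$.

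\underline{Change of measure.} Let $T_a$ count the rounds with $(b_1,\dots,b_q)=a$. In such a round the Kullback--Leibler divergence from $Q^0_b$ to $Q^a_b$ is $-\frac12\log(1-\epsilon^2)\le\epsilon^2$. In other rounds it is zero. The chain rule and Pinsker's inequality give $\E_aT_a\le\E_0T_a+T\epsilon\sqrt{\E_0T_a/2}$. Since $\sum_aT_a\le T$ and $N\ge2$,
\begin{equation}\label{eq:pinsker}
\frac1N\sum_a\E_aT_a\le\frac TN+T\epsilon\sqrt{\frac TN}\le\frac{3T}4.
\end{equation}
For some $a$ the regret is thus at least $\theta\epsilon T/4=\frac\theta{16}\min\{T,\sqrt{NT}\}$. Let $c_f$ be the smallest value of $\theta/16$ over $q\in[d]$.
\end{proof}

\begin{corollary}\label{cor:minimax}
For every $f$ satisfying Assumption~\ref{ass:f} and every $r$, the minimax regret satisfies \eqref{eq:main}. The upper bound holds in particular for all hidden-state models with $r$ states. The lower bound holds within this subclass whenever $r\ge2^{q-1}$, which is always the case if $r\le2$ or $d\le2$.
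\end{corollary}

\begin{proof}
Combine Propositions~\ref{prop:independent} and~\ref{prop:lower}.
\end{proof}

For $f=\max$, each additional unit of rank thus costs a factor $\sqrt K$, until the rate $\sqrt{K^MT}$ of unrelated arms is reached at $r=M$. Our last result shows that the exponent of $M$ must also grow linearly in $r$.

\begin{proposition}\label{prop:lowerM}
Let $r<M$, $N=\binom Mr(K-1)^r$ and $T\ge N^3$. There is a function $f$ for which $\cR_T^*\ge\sqrt{NT}/32$.
\end{proposition}

\begin{proof}
Let action $K$ always return $1/2$. Let the other actions return $0$ or $1$, encoded as the signs $-1$ and $+1$. Set $f=1$ if exactly $r$ coordinates differ from $1/2$ and an even number of them equal $0$. Set $f=0$ otherwise. Call a slate \emph{valid} if exactly $r$ of its actions differ from $K$. There are $N\ge2$ valid slates, and invalid slates earn nothing.

In $Q^0$ all signs are independent and fair. For a valid slate $a$, define $Q^a$ by applying the preceding construction to the $r$ base actions of $a$ that differ from $K$, with $\epsilon=\frac14\sqrt{N/T}$. This model has rank at most $r$. It differs from $Q^0$ only at $a$ and at invalid slates, and every slate other than $a$ has gap at least $\epsilon/2$.

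Let $T_a$ count the plays of $a$, and let $T'$ count the plays of invalid slates. If $\E_0T'\ge T/N$, the regret under $Q^0$ is at least $T/(2N)\ge\sqrt{NT}/2$. Otherwise Pinsker's inequality gives $\E_aT_a\le\E_0T_a+T\epsilon\sqrt{(\E_0T_a+T/N)/2}$. So \eqref{eq:pinsker} holds again, and the regret under some $Q^a$ is at least $\epsilon T/8=\sqrt{NT}/32$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Slate bandits with an arbitrary known bounded reward function admit $\sqrt T$ regret with a coefficient polynomial in $M$ and $K$, even for dependent slots, provided the rank is fixed. The optimal exponent of $K$ is half the smaller of the rank of the model and the order of the reward function.

Several questions remain. For fixed $r$ and the worst $f$, our bounds place the exponent of $M$ between $r/2$ and $3(r+1)/2$. For independent slots and monotone $f$, the bound of \cite{sdcb} has smaller powers of $M$ and $\log T$ than ours. Within the subclass of hidden-state models, we have shown that the exponent of $K$ is optimal only when $r\ge2^{q-1}$. Finally, RANK-SLATE needs an upper bound on the rank, and we have not given an efficient implementation.

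\end{document}
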